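# A Short Proof That Shallow ReLU Networks Have Sub-Optimal Cupped Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the empirical squared loss of a ReLU network with $d$ inputs and one hidden layer of $m$ neurons. Sharifnassab, Salehkaleybar and Golestani proved that, for suitable training sets of size $n\ge m+2d-2$, this loss has exponentially many sub-optimal local minima around which it grows at least quadratically. We give a short, self-contained proof. The inputs are equally spaced points on parallel lines, together with two more points, and the errors alternate in sign. The first-order part of the loss is then a sum of triangle waves, whose minima can be read off. The proof works for every $d\ge2$ and every even $m$. As a by-product, descent paths to global optima can fail to exist as soon as $n\ge m+2$, in every dimension $d\ge 2$.

## 1 Introduction

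A loss landscape has the *descent path property* if every point can be joined to a global minimum by a path along which the loss never increases. Without this property, no method that follows such paths can succeed from all initializations. This paper concerns the width at which a shallow ReLU network loses the property.

### 1.1 Background

Venturi et al. (2018) proved that descent paths exist when $m\ge n$. Li et al. (2018) ruled out sub-optimal basins under the same condition, and constructed such basins for $m<n$ with activation functions other than ReLU.

For ReLU networks, Sharifnassab et al. (2020) showed that sub-optimal "cupped" minima can occur when $n\ge m+2d-2$. We know of no proof other than theirs. It places the data at the vertices of two interlocking polytopes that must satisfy eight properties. The polytopes come from a trigonometric construction, with a random parameter that makes a matrix of distances invertible. The proof then determines all activation patterns, estimates first and second directional derivatives, and deduces sub-optimality from an external interpolation theorem.

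### 1.2 Our contributions

We prove the same theorem, for a wider range of $d$ and $m$, from one identity for the triangle wave. The training set is explicit, an exact formula for the loss replaces the derivative estimates, and the minimum $w$ is sub-optimal because $-w$ has smaller loss. No outside result is used.

Several ideas come from Sharifnassab et al. (2020). They also prescribe errors of equal size, add a few balancing inputs, separate the rescaling of neurons from other perturbations, and count minima by permuting neurons. A similar splitting of perturbations is used by Wu et al. (2025). Making a local minimum sub-optimal by enlarging its error vector is a device found in Christof (2021). The function $g$ below is familiar from convex formulations of training (e.g., Wang et al., 2022). Triangle waves and alternating labels are standard in the study of ReLU expressivity (e.g., Telgarsky, 2015). Our contribution is the training set, for which $g$ has a closed form around all the neurons at once.

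### 1.3 Outline

Section 2 fixes notation and Section 3 states the results. Section 4 contains the entire proof of the main theorem, and Section 5 lists open questions. The appendices prove two supplements on which the theorem does not depend.

## 2 Preliminaries

### 2.1 Model

Let $\sigma(s)=\max(s,0)$. The network has input weights $w=(w_1,\dots,w_m)$, with $w_r\in\mathbb R^d$, and output weights $v\in\mathbb R^m$. On a training set $(X_1,y_1),\dots,(X_n,y_n)\in\mathbb R^d\times\mathbb R$, its outputs and loss are
$$
\hat y_i(w,v)=\sum_{r=1}^m v_r\,\sigma(w_r^TX_i),\qquad F(w,v)=\|\hat y(w,v)-y\|^2 .
$$
As in Sharifnassab et al. (2020), $m$ is even throughout. We call $v$ *balanced* if it has $m/2$ positive and $m/2$ negative entries. The standard basis of $\mathbb R^d$ is $u_1,\dots,u_d$, and we often write vectors of $\mathbb R^d$ as $(x,t)\in\mathbb R^{d-1}\times\mathbb R$.

### 2.2 Properties of the landscape

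Both definitions are those of Sharifnassab et al. (2020).

**Definition 1.** A continuous function $f$ has the *descent path property* if every point is the start of a continuous path along which $f$ is non-increasing and at whose end $f$ equals $\inf f$.

**Definition 2.** A point $w$ is a *cupped minimum* of $f$ if there is an $\epsilon>0$ such that $f(w')\ge f(w)+\epsilon\|w'-w\|^2$ for all $w'$ near $w$. It is *sub-optimal* if it is not a global minimum.

## 3 Main results

**Theorem 1.** *Let $d\ge2$, let $m\ge2$ be even, and let $n\ge m+2d-2$. There is a training set of size $n$ such that, for every balanced $v$, the function $F(\cdot,v)$ has at least $((m/2)!)^2\ge2^{m-2}$ sub-optimal cupped minima.*

This contains Theorem 1 of Sharifnassab et al. (2020), which assumes in addition that $d\ge4$ and $m\ge8+4\lfloor3/(d-3)\rfloor$. In that range our training set can also be taken to have global minimum zero (Appendix B).

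**Corollary 1.** *Let $d\ge2$ and let $m\ge2$ be even. The descent path property of $F(\cdot,\cdot)$ fails*

*(a) for a non-empty open set of training sets, if $n\ge m+2d-2$;*

*(b) for at least one training set, if $n\ge m+2$.*

Part (a) gives failure with positive probability for Gaussian data, which the earlier paper states without a formal proof. The corollary is proved in Appendix A.

## 4 Proof of the main result

### 4.1 Preliminaries

We make three reductions.

- Since $v_r\sigma(w_r^TX)=\operatorname{sgn}(v_r)\,\sigma(|v_r|w_r^TX)$, the functions $F(\cdot,v)$ for different balanced $v$ differ only by rescaling and reordering the $w_r$. Invertible linear changes of variables preserve sub-optimal cupped minima. So we fix $v_r=(-1)^r$ and write $F(w)$ and $\hat y(w)$.
- Permuting neurons of equal sign preserves $F$. So it suffices to find one sub-optimal cupped minimum with distinct $w_1,\dots,w_m$.
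- Replacing a sample $(X,y)$ by the two samples $\frac35(X,y)$ and $\frac45(X,y)$ does not change $F$. So we may assume $n=m+2d-2$.

We will choose inputs $X_i$, signs $e_i=\pm1$ and weights $w$, and then define the labels by
$$
y=\hat y(w)-\lambda e
$$
for a large $\lambda\ge1$. Consider the positively homogeneous function
$$
g(\omega)=2\sum_{i=1}^n e_i\,\sigma(\omega^TX_i),\qquad \omega\in\mathbb R^d .
$$
For any weights $w'$, put $\Delta=\hat y(w')-\hat y(w)$. Expanding $F(w')=\|\lambda e+\Delta\|^2$ gives
$$
F(w')-F(w)=\lambda\sum_{r=1}^m v_r\big(g(w'_r)-g(w_r)\big)+\|\Delta\|^2. \tag{1}
$$
We therefore want the positive neurons in troughs of $g$ and the negative neurons on its crests.

### 4.2 A triangle wave

For even $\ell\ge 2$ and $0\le s\le \ell+1$,
$$
s+2\sum_{k=1}^{\ell}(-1)^k\sigma(s-k)=\operatorname{dist}(s,2\mathbb Z), \tag{2}
$$
because both sides vanish at $0$ and have slope $(-1)^k$ on $[k,k+1]$ for $k=0,\dots,\ell$. Substituting $\ell+1-s$ for $s$ and $\ell+1-k$ for $k$ gives, on the same interval,
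$$
(\ell+1-s)-2\sum_{k=1}^{\ell}(-1)^k\sigma(k-s)=\operatorname{dist}(s,2\mathbb Z+1). \tag{3}
$$

### 4.3 Constructing the landscape

**Inputs and signs.** Let $\ell_1=m$, let $\ell_j=2$ for $2\le j\le d-1$, and let $N=\sum_{j=1}^{d-1}(\ell_j+1)$. Take
$$
\begin{aligned}
X_{j,k}&=u_j-k\,u_d, & e_{j,k}&=(-1)^k \qquad(1\le j\le d-1,\ \ 1\le k\le \ell_j),\\
X_+&=\tfrac12(1,\dots,1,0), & e_+&=1,\\
X_-&=\tfrac12(1,\dots,1,-N), & e_-&=-1 .
\end{aligned}
$$
There are $m+2(d-2)+2=n$ inputs, and
$$
g(x,t)=2\sum_{j,k}(-1)^k\sigma(x_j-kt)+\sigma\Big(\sum_jx_j\Big)-\sigma\Big(\sum_jx_j-Nt\Big).
$$
Let $x$ lie in the box $Q=\prod_j[0,\ell_j+1]$, so that $0\le\sum_jx_j\le N$. The last two terms together equal $\sum_jx_j$ at the point $(x,1)$, and $-\sum_j(\ell_j+1-x_j)$ at the point $(-x,-1)$. Summing (2) and (3) over the coordinates therefore gives
$$
g(x,1)=\sum_j\operatorname{dist}(x_j,2\mathbb Z),\qquad g(-x,-1)=-\sum_j\operatorname{dist}(x_j,2\mathbb Z+1)\qquad(x\in Q). \tag{4}
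$$

**Weights.** For $r=1,\dots,m$, let
$$
w_r=(-1)^r(p_r,1),\qquad\text{where}\quad p_r=\begin{cases}(r,1,\dots,1)&r\text{ odd},\\(r,2,\dots,2)&r\text{ even}.\end{cases}
$$
These vectors are distinct. The $j$-th coordinate of $p_r\in\mathbb R^{d-1}$ lies in $[1,\ell_j]$ and has the parity of $r$. Hence (4) gives
$$
v_r\,g\big(w_r+(\zeta,0)\big)=\|\zeta\|_1\quad\text{for }\|\zeta\|_\infty\le1,\qquad\text{and}\qquad v_r\,g(-w_r)=-(d-1). \tag{5}
$$
In particular $g(w_r)=0$.

**Lemma 1.** *The vectors $\phi_r=\big(v_r\sigma(w_r^TX_i)\big)_{i=1}^n$, $r=1,\dots,m$, are linearly independent.*

*Proof.* Suppose $\sum_r\alpha_r\phi_r=0$, and let $h(s)=\sum_r\alpha_rv_r\,\sigma\big(v_r(r-s)\big)$. The entries belonging to $X_{1,1},\dots,X_{1,m}$ say that $h(1)=\dots=h(m)=0$. Since $h$ is affine between consecutive integers, it vanishes on $[1,m]$. Its slope jumps by $\alpha_rv_r$ at $s=r$, so $\alpha_r=0$ for $1<r<m$. What remains is $-\alpha_1(s-1)+\alpha_m(m-s)=0$ on $[1,m]$, which forces $\alpha_1=\alpha_m=0$. $\square$

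### 4.4 Proving that $w$ is a sub-optimal cupped minimum

**Sub-optimality.** By (1) and (5),
$$
F(-w)-F(w)=-\lambda m(d-1)+\|\hat y(-w)-\hat y(w)\|^2 .
$$
The last term does not depend on $\lambda$. Fix any $\lambda\ge1$ large enough to make the right side negative.

**Quadratic growth.** The last coordinate of each $w_r$ is non-zero, so any $w'$ can be written uniquely as
$$
w'_r=(1+\alpha_r)\,w_r+(z_r,0),\qquad \alpha_r\in\mathbb R,\quad z_r\in\mathbb R^{d-1},
$$
and $w'-w\mapsto(\alpha,z)$ is a linear isomorphism. Let $w'$ be so close to $w$ that $\|\alpha\|\le\frac12$ and $\|z\|_1\le\frac12$. Homogeneity and (5), with $\zeta=z_r/(1+\alpha_r)$, give $v_rg(w'_r)=\|z_r\|_1$. Thus (1) becomes
$$
F(w')-F(w)=\lambda\|z\|_1+\|\Delta\|^2\ \ge\ \|z\|_1^2+\|\Delta\|^2. \tag{6}
$$

It remains to bound $\alpha$. Below, $C_1,C_2,C_3$ are positive constants independent of $w'$. If $z$ is replaced by $0$, then $\Delta$ becomes $\sum_r\alpha_r\phi_r$. Since $\hat y$ is Lipschitz, $\|\Delta-\sum_r\alpha_r\phi_r\|\le C_1\|z\|_1$. Lemma 1 now gives
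$$
\|\alpha\|\le C_2\Big\|\sum_r\alpha_r\phi_r\Big\|\le C_2\big(\|\Delta\|+C_1\|z\|_1\big).
$$
As $w'-w$ is a linear function of $(\alpha,z)$, this bound and (6) yield
$$
\|w'-w\|^2\le C_3\big(\|z\|_1^2+\|\Delta\|^2\big)\le C_3\big(F(w')-F(w)\big).
$$
So $w$ is a cupped minimum, and Theorem 1 is proved. $\blacksquare$

**Remark 1.** The normalization noted by Sharifnassab et al. (2020) is available here too. Multiplying each $w_r$ by a positive number before defining the labels changes only the constants in the proof, so we may take $\|v_rw_r\|=1/\sqrt m$. Dividing all samples by $\lambda$ then multiplies $F$ by $\lambda^{-2}$ and makes every error $\pm1$. For large $\lambda$ it also gives $\|X_i\|\le1$ and $|y_i|\le2$.

## 5 Discussion

The construction explains the count $m+2d-2$. The first coordinate uses $m$ samples to give each neuron its own trough or crest. Each of the next $d-2$ coordinates uses two samples, for one trough shared by the positive neurons and one crest shared by the negative ones. The last two samples supply the affine terms of (2) and (3) for all coordinates at once.

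For even $m$ and $d\ge2$, Corollary 1(b) and the result of Venturi et al. (2018) decide whether descent paths are guaranteed at every sample size except $n=m+1$. The examples in Corollary 1(b) lie in a plane, so their minima are not cupped when $d>2$. They therefore do not settle the conjecture of Sharifnassab et al. (2020) that sub-optimal cupped minima occur for $d\ge4$, $m\ge2d+4$ and $n\ge m+4$.

## Appendices

### A Proof of Corollary 1

(a) Take the training set and the weights $(w,v)$ of Section 4. If $B$ is a small enough closed ball centered at $w$, then every $w'\in B$ has all $w'_r\ne0$, and
$$
\min_{\partial B}F(\cdot,v)>F(w,v),\qquad \min_{B}F(\cdot,v)>F(-w,v).
$$
By compactness, both inequalities hold with the same $w$ and $B$ for all nearby training sets.

For any such set, let $(w(t),v(t))$ be a path from $(w,v)$ with non-increasing loss, and put $\tilde w_r(t)=|v_r(t)|\,w_r(t)$. While $\tilde w(t)$ stays in $B$, no $v_r(t)$ vanishes, so the signs of $v(t)$ are unchanged and $F(w(t),v(t))=F(\tilde w(t),v)$. By the first inequality, $\tilde w(t)$ never reaches $\partial B$. By the second, the path never reaches a global minimum.

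(b) Apply (a) with $d=2$ and pad the inputs with zeros. The loss ignores the new coordinates of the weights, so a descent path to a global minimum would project to one for $d=2$. $\square$

### B The training set can be fitted exactly

**Proposition 1.** *If $d\ge4$, $m\ge6$ and $\lambda$ is large enough, the training set of Section 4 has $\min F(\cdot,v)=0$ for every balanced $v$.*

*Proof.* Let $a=1+4\lambda$ and $\eta=(m/2-1)/a$, so that $\eta\le1$ for large $\lambda$. Since $c^TX=\sigma(c^TX)-\sigma(-c^TX)$, a balanced network of width $m$ can compute
$$
f(X)=c^TX+a\sum_{r=2}^{m-1}(-1)^r\sigma\big((q_r,1)^TX\big).
$$
For parameters $T,T'\ge5$ and $S\in[0,N]$, take
$$
\begin{aligned}
q_2&=(2,-T,T-2,0,\dots,0), & q_3&=(3,-T',T'+S-3,0,\dots,0),\\
q_4&=(4,2,\dots,2), & q_5&=(5,2-\eta,\dots,2-\eta),
\end{aligned}
$$
and $q_r=(r,-m,\dots,-m)$ for $r\ge6$.

*The inputs $X_{1,k}$.* Both $f(X_{1,k})$ and $y_{1,k}$ have second difference $(-1)^ka$ at $k=2,\dots,m-1$. So a choice of $c_1$ and $c_d$ fits these samples, with $c_d=y_{1,1}-y_{1,2}=m/2+1+2\lambda$.

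*The inputs $X_{j,1},X_{j,2}$ for $j\ge2$.* Their labels are $m/2+\lambda$ and $-(m/2+\lambda)$, and $f(X_{j,1})-f(X_{j,2})=c_d+a\eta=m+2\lambda$. So a choice of $c_j$ fits both.

*The inputs $X_\pm$.* The entries of $q_2,\dots,q_5$ have sums $0$, $S$, $2d$ and $2d+1-(d-2)\eta$, all in $[0,N]$. The other $q_r$ have negative sums. Hence
$$
2f(X_+)-2f(X_-)=Nc_d-a(S+1)+(d-2)(m/2-1).
$$
This must equal $2y_+-2y_-=-4\lambda+O(1)$. The solution $S$ tends to $N/2$ as $\lambda\to\infty$, so it lies in $[0,N]$ for large $\lambda$. With this $S$, the errors at $X_+$ and $X_-$ are equal.

Finally, for $\tau\ge0$, increasing $T$ by $\tau$ while decreasing $c_3$ by $a\tau$ keeps every $f(X_{j,k})$ fixed and lowers both $f(X_\pm)$ by $a\tau/2$. Increasing $T'$ by $\tau$ and $c_3$ by $a\tau$ likewise raises both by $a\tau/2$. One of these two moves removes the common error. $\square$
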